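# Short-Time Output Lifting and Smooth Global Stabilization of Invertible Minimum-Phase MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global stabilization by inversion relies on a detectability estimate that both prevents reference lifts from escaping and makes the internal state converge. We ask whether stable zero dynamics suffice once the lifts are known to exist. For smooth square input-affine plants with globally regular modified inversion, fixed row selection, and finite termination at full input rank, we prove that they do, and that lifts are needed only for a short time. Suppose that the zero dynamics are globally asymptotically stable, and that compatible smooth references lift for a positive time depending only on bounds for the initial state and the reference values. Then a smooth static state feedback stabilizes the plant globally. Near the zero-output manifold it can realize any prescribed stable homogeneous output assignment. The lifting hypothesis holds for weakly uniformly detectable plants, for normal forms whose internal dynamics are driven by the output alone, and for forward complete cascades with a controllable linear part. It cannot be restricted to equicontinuous families of references. When all compatible references lift, the construction also gives a continuous memoryless controller for exact tracking after any prescribed time.

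**Index Terms.** Nonlinear systems, multivariable systems, inversion, minimum phase, peaking, global stabilization.

## I. Introduction

Stabilization by inversion drives the output to zero and leaves the remaining motion to the zero dynamics. Globally, this can fail even when the zero dynamics are globally asymptotically stable [2]. A slow output transient may let the internal state diverge. A fast one requires large output derivatives, which may have the same effect. This is the peaking phenomenon [3].

Global theorems therefore restrict how the output acts on the internal state. Byrnes and Isidori [4] exclude output derivatives from the internal dynamics. Results for cascades impose growth, passivity, or structural conditions on the interconnection [3], [5]. For invertible multivariable systems without a vector relative degree, Liberzon [6] assumes output-input stability [7], which includes weak uniform zero-state detectability.

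Liu [1] recently isolated one role of detectability. A finite-horizon state bound, with no decay, ensures that every compatible reference lifts to a plant trajectory. This suffices for surjectivity of the output-derivative map and for exact tracking. The stabilization statements in [1] still assume detectability. The question is whether a minimum-phase plant whose references lift is always globally stabilizable by smooth static feedback.

We prove that it is, under the inversion conditions of [1]. In fact, it is enough that references with bounded values cannot cause escape in arbitrarily short time from bounded initial states. The state may be arbitrarily large along these lifts, and it may escape later. Within this class of plants, arbitrarily fast escape at bounded output is thus the only way in which minimum phase can fail to give smooth global stabilizability. As an existence statement, the theorem contains the global result of [4] described above and the square case of [6] as formulated in [1]. A new feedback is needed, since every homogeneous assignment can fail from one and the same initial state.

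The proof starts from the familiar observation that a forward complete cascade needs no growth condition if its driving subsystem converges in finite time. Here that observation leaves three difficulties. Inversion differentiates the selected outputs, so they must reach zero smoothly. The time available shrinks as the initial state grows, so infinitely many gains must be joined in one static law, although even two stabilizers cannot always be joined continuously [8]. Finally, the resulting feedback must be smooth. We use the implicit Lyapunov method of Korobov [9], in the matrix inequality form of [10], with a scaling inequality related to those used for dynamic high gain [11]. The main new ingredient is a family of such laws whose output bounds and settling-time bounds both decrease with the gain. This monotonicity permits the laws to be joined across nested invariant sets. The last step uses Artstein's partition of unity argument [12].

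Section II gives the hypotheses and Section III the results. Section IV constructs the output assignments, and Section V proves stabilization. Section VI contains consequences and examples.

*Notation.* Smooth means $C^\infty$, and "near" a set means on a neighborhood of it. We write $\operatorname{col}$ for vertical stacking, $j^Ky\triangleq\operatorname{col}(y,\dots,y^{(K)})$, and $\operatorname{He}M\triangleq M+M^\top$. Solutions are maximal in forward time. For a continuous vector field, statements about invariance and stability refer to all its solutions. A compact set is globally asymptotically stable (GAS) if it is Lyapunov stable and every solution is complete and converges to it.

## II. System Description and Assumptions

### A. System and inversion notation

Consider
$$
\dot x=f(x)+G(x)u,\qquad y=h(x), \tag{1}
$$
with $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, and smooth $f,G,h$.

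**Assumption 1.** The plant satisfies [1, Assumptions 1 and 2]. That is, each stage of the modified inversion algorithm has constant rank and a fixed row selection for all states and formal derivative variables, and the rank reaches $m$ at a finite stage $K$.

Let $y_{[k]}\in\mathbb R^{m_k}$ be the outputs selected at stage $k$. Empty groups are omitted. Let $\theta=(\theta_{j,\nu})_{1\le j\le\nu\le K}$ be independent variables representing $y_{[j]}^{(\nu)}$. We use the algorithm through the following statement.

**Lemma 1** ([1, Lemma 1 and Appendix A]). *Under Assumption 1 there are smooth functions $Q_{k,\ell},a_k,B_k$ of $(x,\theta)$, for $0\le\ell<k\le K$, that involve only the blocks $\theta_{j,\nu}$ with $j<k$. The function $Q_{k,\ell}$ involves only those with $\nu\le\ell$, and $Q_{k,0}=h_{[k]}$. The matrix $\operatorname{col}_kB_k$ is everywhere nonsingular. If $a_j+B_ju=\theta_{j,j}$ for all $j<k$, then*
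$$
D_xQ_{k,\ell}\,(f+Gu)+\sum_{j\le\nu\le\ell}D_{\theta_{j,\nu}}Q_{k,\ell}\,\theta_{j,\nu+1}
=\begin{cases}Q_{k,\ell+1},&\ell<k-1,\\ a_k+B_ku,&\ell=k-1.\end{cases} \tag{2}
$$

Identity (2) records the differentiation and elimination steps that define these functions. It is pointwise, so it also applies when the input is only continuous.

Let $\mathcal U(x,\theta)$ be the unique $u$ satisfying $a_k+B_ku=\theta_{k,k}$ for all $k$. A *reference* is a smooth map $r$ from $[0,\tau]$ or $[0,\infty)$ to $\mathbb R^m$. Put $\theta^r_{j,\nu}\triangleq r_{[j]}^{(\nu)}$. The pair $(x_0,r)$ is *compatible* if $r_{[k]}^{(\ell)}(0)=Q_{k,\ell}(x_0,\theta^r(0))$ for all $\ell<k$. For a compatible pair, the solution of
$$
\dot x=f(x)+G(x)\,\mathcal U(x,\theta^r(t)),\qquad x(0)=x_0, \tag{3}
$$
has output $r$ as long as it exists. Conversely, a trajectory with smooth input and output $r$ has compatible data and solves (3) [1, Sec. IV]. We call this solution the *lift*, and say that the pair *lifts on* $[0,\tau]$ if it exists there.

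### B. Zero dynamics and nominal feedback

The change of input $u\mapsto\operatorname{col}_k(a_k(x,0)+B_k(x,0)u)$ is smooth and invertible. It preserves the properties above and all statements below. In Sections II–V we therefore assume
$$
a_k(x,0)+B_k(x,0)u=u_{[k]}.
$$
Define
$$
\xi_k(x)\triangleq\operatorname{col}_{\ell<k}Q_{k,\ell}(x,0),\qquad Z_k\triangleq\{\xi_1=\dots=\xi_k=0\},
$$
with $Z_0\triangleq\mathbb R^n$. Let $(A_0,B_0,C_0)$ be the chain of $k$ integrators with blocks of size $m_k$, the group being understood from the context. Taking $\theta=0$ in (2) gives
$$
\dot\xi_k=A_0\xi_k+B_0u_{[k]}\quad\text{whenever }u_{[j]}=0\text{ for all }j<k. \tag{4}
$$
Hence $Z_k$ is invariant under every continuous input whose first $k$ blocks vanish. The *zero-output manifold* is $Z\triangleq Z_K$. The *zero dynamics* are the motion on $Z$ with $u=0$.

A *homogeneous assignment* prescribes
$$
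y_{[k]}^{(k)}=L_k\operatorname{col}(y_{[k]},\dots,y_{[k]}^{(k-1)})
$$
for each group. It is *Hurwitz* if each $A_0+B_0L_k$ is. By [1, Lemma 3], it is realized by a smooth *nominal feedback* $\alpha$.

### C. Short-time lifting

**Assumption 2.** For every $R>0$ there is $\tau_R>0$ with the following property. If $0<\tau\le\tau_R$, every compatible pair with $|x_0|\le R$ and $\max_{[0,\tau]}|r|\le R$ lifts on $[0,\tau]$.

No bound is placed on the derivatives of $r$, and none is required of the lift.

The state bound [1, Assumption 3] asks for an integer $N$ such that, uniformly over smooth inputs, $|x(t)|$ is bounded in terms of bounds on $t$, $|x(0)|$, and $\max_{[0,t]}|j^Ny|$. It follows from weak uniform zero-state detectability. Under Assumption 1 it makes every compatible pair lift on every finite interval [1, Th. 1], and so it implies Assumption 2.

## III. Main Results

### A. Smooth global stabilization

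**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal A\subset Z$ be nonempty and compact, and let $\alpha$ be the nominal feedback of any Hurwitz assignment. The following are equivalent.*

1. *The set $\mathcal A$ is GAS for the zero dynamics.*
2. *There is a smooth $\hat\alpha:\mathbb R^n\to\mathbb R^m$, equal to $\alpha$ near $Z$, for which $\mathcal A$ is GAS for $\dot x=f(x)+G(x)\hat\alpha(x)$.*

The usual minimum-phase case is $\mathcal A=\{0\}$. Since $\hat\alpha=\alpha$ near $Z$, the output of every closed-loop trajectory eventually satisfies the prescribed linear equations exactly.

**Corollary 1.** *Suppose Assumption 1 and the state bound of [1] hold, and the origin is a GAS equilibrium of the zero dynamics. Then the origin is globally asymptotically stabilizable by smooth static state feedback.*

**Remark 1.** Theorem 1 is an existence result for a known plant with full state measurement. It gives no closed formula for $\hat\alpha$. Assumption 2 is not necessary for stabilizability of an individual plant. Section VI-C shows in what sense it cannot be weakened.

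### B. Memoryless exact tracking

**Theorem 2.** *Suppose Assumption 1 holds and every compatible pair lifts on every finite interval. For each $\tau>0$ there is a continuous map $\kappa$ with the following property. For every $x_0$ and every smooth $y_d:[0,\infty)\to\mathbb R^m$, the feedback*
$$
u=\kappa(x,j^Ky_d(t))
$$
*gives a unique solution from $x_0$. This solution exists on $[0,\infty)$, its state and input are smooth in time, and $y(t)=y_d(t)$ for $t\ge\tau$.*

The controller in [1, Cor. 2] is smooth, but it uses a clock and a reference generator initialized from $x_0$. Theorem 2 needs neither, so tracking is restored within time $\tau$ after any jump of the state.

## IV. Nonlinear Output Assignments

This section constructs the output laws used in both theorems and proves Theorem 2.

### A. Realization by feedback

A *law* for group $k$ is a continuous map $\phi:\mathbb R^{km_k}\to\mathbb R^{m_k}$ with $\phi(0)=0$. Call it *regular* if the forward solutions of
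$$
\dot\eta=A_0\eta+B_0\phi(\eta) \tag{5}
$$
are unique, complete, and smooth, and there are continuous maps $H_\nu$ with $(C_0\eta)^{(\nu)}=H_\nu(\eta)$ along them for all $\nu\ge0$. Then $H_\nu(0)=0$ and $H_k=\phi$. Linear laws are regular.

The next lemma adapts the recursion in [1, Appendix A-B] to laws that need not be Lipschitz.

**Lemma 2.** *Under Assumption 1, choose a regular law $\phi_k$ for each group. There are continuous maps $\Xi_k(x,\mathbf j)$ and $\kappa(x,\mathbf j)$ of the state and a formal $K$-jet, with $\Xi_k$ depending only on the laws of earlier groups, that have the following properties.*

*Given $x_0$ and a smooth $y_d$, let $\eta_k$ solve (5) for $\phi_k$ from $\Xi_k(x_0,j^Ky_d(0))$, and put $r\triangleq y_d+\operatorname{col}_kC_0\eta_k$. Then $(x_0,r)$ is compatible, and its lift is the unique solution from $x_0$ under $u=\kappa(x,j^Ky_d)$. Moreover,*
$$
\Xi_k(x,0)=\xi_k(x),\qquad \kappa_{[k]}(x,0)=\phi_k(\xi_k(x)),\qquad x\in Z_{k-1}. \tag{6}
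$$

*Proof.* Write $\mathbf j_{k,\nu}$ for the block of group $k$ and order $\nu$, and $H_{k,\nu}$ for the maps associated with $\phi_k$. Define successively
$$
\Xi_k\triangleq\operatorname{col}_{\ell<k}\bigl(Q_{k,\ell}(x,\hat\theta)-\mathbf j_{k,\ell}\bigr),\qquad
\hat\theta_{k,\nu}\triangleq\mathbf j_{k,\nu}+H_{k,\nu}(\Xi_k).
$$
This is possible because $Q_{k,\ell}$ involves only earlier groups. Set $\kappa\triangleq\mathcal U(x,\hat\theta)$. At the initial time $\hat\theta=\theta^r(0)$, so the definition of $\Xi_k$ gives compatibility.

Take any closed-loop solution; one exists by Peano's theorem. Suppose that $\Xi_j=\eta_j$ along it for all $j<k$. Then $\hat\theta_{j,\nu}=r_{[j]}^{(\nu)}$ for these groups, so $Q_{k,\ell}(x,\hat\theta)$ is $C^1$ in time. The feedback satisfies the hypothesis of (2), and
$$
a_k+B_ku=y_{d,[k]}^{(k)}+\phi_k(\Xi_k).
$$
Thus (2) shows that $\Xi_k$ solves (5), and uniqueness gives $\Xi_k=\eta_k$. By induction $\hat\theta=\theta^r$, so the solution satisfies (3).

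If $\mathbf j=0$ and $x\in Z_{k-1}$, the recursion gives $\hat\theta_{j,\nu}=0$ for $j<k$. This and the input normalization prove (6). ∎

For linear laws, $\kappa(\cdot,0)$ is the nominal feedback. In particular,
$$
\alpha_{[k]}=L_k\xi_k\quad\text{on }Z_{k-1}. \tag{7}
$$

### B. A monotone family of finite-time laws

Fix one group and suppress its index.

**Lemma 3.** *Let $A_0+B_0L$ be Hurwitz. There are regular laws $\phi_i$ and continuous positive definite functions $V_i,\Theta_i$, smooth away from the origin, for $i=0,1,\dots$, with the following properties. Here $X_i(\eta)\triangleq A_0\eta+B_0\phi_i(\eta)$.*

*(a) $|C_0\eta|\le V_{i+1}\le V_i$, $\ \Theta_{i+1}\le\Theta_i$, and $\sup_\eta\Theta_i\to0$.*

*(b) Away from the origin, $DV_i\,X_i\le0$, $\ D\Theta_i\,X_i\le-1$, and $D\Theta_i\,X_{i+1}\le-1$.*

*(c) Each $\phi_i$ equals $\phi_0$ near the origin.*

*(d) For every $\delta>0$ there is a smooth law $\tilde\phi$ that equals $L\eta$ near the origin, satisfies $|\tilde\phi-\phi_0|\le\delta$, and makes the origin of (5) GAS.*

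Thus $V_i$ bounds the future output and $\Theta_i$ bounds the remaining settling time. Passing to a faster law increases neither bound, at any state.

*Proof.* The Appendix constructs smooth matrix functions $P(\lambda)>0$ and $Y(\lambda)$ on $[1,\infty)$, rational for $\lambda\ge2$, with $Y(1)P(1)^{-1}=L$. For some $c\ge1$ they satisfy
$$
0\le\lambda P'\le cP,\qquad C_0PC_0^\top\le c^2I,\qquad \operatorname{He}(A_0P+B_0Y)\le-\frac\lambda cP. \tag{8}
$$

*Implicit laws.* Call a smooth function $\lambda:\mathbb R\to[1,\infty)$ a *profile* if $|\lambda'|\le\lambda/c$. For $\eta\ne0$ put
$$
\Phi(s,\eta)\triangleq2s+\log\bigl(\eta^\top P(\lambda(s))^{-1}\eta\bigr).
$$
With $p\triangleq P^{-1}\eta$, (8) gives
$$
\partial_s\Phi=2-\lambda'(s)\frac{p^\top P'p}{p^\top Pp}\in[1,3].
$$
Hence $\Phi=0$ has a unique root $s(\eta)$. It is smooth, tends to $+\infty$ as $\eta\to0$, and tends to $-\infty$ as $|\eta|\to\infty$.

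Define $\phi(\eta)\triangleq YP^{-1}\eta$, with both matrices evaluated at $\lambda(s(\eta))$, and $\phi(0)\triangleq0$. Then $\dot\eta=(A_0P+B_0Y)p$, so $D_\eta\Phi\,\dot\eta\le-\lambda/c$. Since $|P^{-1/2}\eta|=e^{-s}$, we obtain
$$
\dot s\ge\frac{\lambda(s)}{3c},\qquad |C_0\eta|\le ce^{-s},\qquad |\phi(\eta)|\le c_1\lambda(s)^{c_1}e^{-s}. \tag{9}
$$
The constant $c_1$ is independent of the profile, because $P\ge P(1)$ and $Y$ has polynomial growth.

*The family.* Choose a smooth $\varrho$ that vanishes on $(-\infty,0]$, satisfies $0\le\varrho'\le1$, and is unbounded. For $\mu\ge0$ set
$$
\lambda_0(s)\triangleq1+s^2/c^2,\qquad \log\lambda_\mu\triangleq\log\lambda_0+\varrho(\mu-\log\lambda_0).
$$
These are profiles. They are nondecreasing in $\mu$, tend pointwise to infinity, and equal $\lambda_0$ wherever $\log\lambda_0\ge\mu$. Let $s_\mu,\phi_\mu,X_\mu$ be the corresponding roots, laws, and fields. Define
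$$
V_\mu\triangleq ce^{-s_\mu},\qquad \Theta_\mu\triangleq6c\int_{s_\mu}^\infty\frac{d\sigma}{\lambda_\mu(\sigma)},
$$
with value zero at the origin.

Since $P'\ge0$, the function $\Phi$ is nonincreasing in $\mu$, so $s_\mu$ is nondecreasing. Therefore $V_\mu$ and $\Theta_\mu$ are nonincreasing in $\mu$. Dominated convergence gives $\sup\Theta_\mu\to0$. By (9), $V_\mu$ decreases along $X_\mu$ and $D\Theta_\mu X_\mu\le-2$.

For $\mu\le\bar\mu$, the roots and laws are independent of $\mu$ outside the compact set
$$
\{\eta\ne0:\log\lambda_0(s_0(\eta))\le\bar\mu\}.
$$
Uniform continuity on this set gives $D\Theta_\mu X_{\mu'}\le-1$ for all $\eta\neq0$ whenever $\mu,\mu'\in[0,\bar\mu]$ are sufficiently close. Subdivide each interval between consecutive integers finely enough, and relabel the resulting parameters by $i=0,1,\dots$. This proves (a)–(c).

*Regularity.* By (9), each law is continuous. Its solutions are bounded, reach the origin in finite time, and cannot leave it. They are therefore unique and complete. Away from the origin, each derivative $(C_0\eta)^{(\nu)}$ is a smooth function of $\eta$. It remains to show that this function tends to zero as $\eta\to0$.

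For small $\eta$, the profile is $\lambda_0(s)\ge2$, so $P^{-1}$ and $\hat A\triangleq A_0+B_0YP^{-1}$ are rational in $s$. Put $\omega\triangleq e^s\eta$ and
$$
w\triangleq\partial_s\Phi=2+\omega^\top\partial_s(P^{-1})\,\omega\ge1.
$$
Then
$$
\dot s=-2\omega^\top P^{-1}\hat A\omega/w,\qquad \dot\omega=\dot s\,\omega+\hat A\omega.
$$
The ring generated by rational functions of $s$, the entries of $\omega$, and $1/w$ is thus closed under time differentiation. Its elements grow at most polynomially as $s\to\infty$, because $|\omega|^2\le\|P\|$. Every derivative of $C_0\eta=e^{-s}C_0\omega$ is $e^{-s}$ times a vector of such elements, and so tends to zero. This proves regularity.

*Smooth approximation.* For large $s_*>0$, choose a profile $\tilde\lambda\le\lambda_0$ that equals $\lambda_0$ for $s\le s_*$ and equals one for all sufficiently large $s$. Its law $\tilde\phi$ equals $L\eta$ near the origin, so it is smooth. By (9), $e^{-s}$ is a proper strict Lyapunov function. The laws $\tilde\phi$ and $\phi_0$ can differ only where both roots exceed $s_*$. There both are bounded by $c_1\sup_{s\ge s_*}\lambda_0(s)^{c_1}e^{-s}$, which tends to zero as $s_*\to\infty$. This proves (d). ∎

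*Proof of Theorem 2.* For each group, take a law from Lemma 3 with $\sup\Theta_i\le\tau$, and apply Lemma 2. The reference $r$ is smooth and equals $y_d$ after time $\tau$. Its lift exists for all time by hypothesis, and it is the unique closed-loop solution. ∎

## V. Global Stabilization

This section proves Theorem 1. Statement 2 implies statement 1 by restriction to $Z$. Assume statement 1 from now on.

We use two classical facts about continuous vector fields.

- *Kamke's theorem* [13, Ch. II, Th. 3.2]. If the initial states of a sequence of solutions converge, a subsequence converges to a solution from the limit state, uniformly on compact subintervals of its existence interval.
- *The converse Lyapunov theorem* [14], [15]. A GAS compact set admits a smooth proper $W\ge0$ that vanishes exactly on the set and has negative derivative along the field elsewhere.

### A. Propagation of the lifting time

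Let $\mathcal E\subset\mathbb R^n\times[0,\infty)^2$ be the closure of the set of triples $(x_0,\tau,M)$ for which some compatible reference with $|r|\le M$ fails to lift on an interval $[0,\tau']$, $0<\tau'\le\tau$. Call a triple *safe* if it is not in $\mathcal E$.

Safety is an open condition and persists when $\tau$ or $M$ decreases. By Assumption 2, every triple $(x,0,M)$ is safe. The next lemma shows that peaking costs only the time it takes, however large the state becomes.

**Lemma 4.** *Let $x$ be a trajectory on $[0,t_1]$ with continuous input $u$ and $|y|\le M$. If $(x(0),\tau,M)$ is safe and $t_1\le\tau$, then $(x(t_1),\tau-t_1,M)$ is safe.*

*Proof.* We may assume $t_1>0$. If the conclusion fails, there are triples $(x_i,\tau_i,M_i)\to(x(t_1),\tau-t_1,M)$ with references $r_i$ that fail to lift. The input of each lift is smooth near its initial time. Choose smooth inputs $u_i$ on $[0,t_1]$ that converge to $u$ in $L^1$ and join these inputs smoothly at $t_1$.

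Solve (1) backward with input $u_i$ from the state $x_i$ at time $t_1$. Since (1) is input-affine, Gronwall's inequality shows that these solutions exist on $[0,t_1]$ for large $i$ and converge uniformly to $x$. Their outputs, followed by $r_i$, are smooth compatible references bounded by $M+o(1)$. By uniqueness of lifts, they fail to lift within time $t_1+\tau_i$. Hence $(x(0),\tau,M)\in\mathcal E$, a contradiction. ∎

### B. Reaching the zero-output manifold

Apply Lemma 3 to each group with $L=L_k$. Write $\phi_{k,0}$ for its first law, and put
$$
\kappa_*(x)\triangleq\operatorname{col}_k\phi_{k,0}(\xi_k(x)).
$$

A *feedback on $Z_k$* is a continuous map $Z_k\to\mathbb R^m$ whose first $k$ blocks vanish. It extends continuously to $\mathbb R^n$ with these blocks still zero. By (4), solutions from $Z_k$ remain in $Z_k$, so they do not depend on the extension.

If such a feedback equals $\kappa_*$ near $Z$, a solution that meets $Z$ stays there. Indeed, (4) and uniqueness for (5) keep $\xi_1,\xi_2,\dots$ zero in succession. The solution then follows the zero dynamics, is complete, and converges to $\mathcal A$.

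**Proposition 1.** *For each $0\le k\le K$ there is a feedback on $Z_k$ that equals $\kappa_*$ near $Z$ and under which every solution reaches $Z$ in finite time.*

*Proof.* We use downward induction, starting with the zero feedback on $Z_K$. Let $\beta$ be the feedback on $Z_k$. If group $k$ is empty, there is nothing to prove. Otherwise we work in $Z_{k-1}$ with its relative topology. A subscript $>$ denotes the blocks after $k$.

The closed support of $\beta-\kappa_*$ in $Z_k$ is disjoint from $Z$. By Tietze's theorem and a cutoff, $\beta_>$ extends continuously to $Z_{k-1}$ so that it equals $\kappa_{*,>}$ near $Z$. Let $\phi_i,V_i,\Theta_i$ be the objects of Lemma 3 for group $k$, regarded as functions of $x$ through $\xi_k$. Define
$$
M_i(x)\triangleq V_i(x)+|h_>(x)|+2^{-i},
$$
$$
S_i\triangleq\{x\in Z_{k-1}:(x,\Theta_i(x),M_i(x))\text{ is safe}\}.
$$
These sets are open and contain $Z_k$. By Lemma 3(a), they increase with $i$. They cover $Z_{k-1}$, because $(x,0,M_0(x))$ is safe and $\Theta_i\to0$.

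*Step 1: one gain.* We claim that for each compact $N\subset S_i$ there is a feedback $\beta_i$ on $Z_{k-1}$ such that

- its $k$th block is $\phi_i$;
- its later blocks equal $\beta_>$ near $Z_k$;
- every solution from $N$ stays in $S_{i+1}$ and reaches $Z$.

Apply Lemma 2 with $y_d=0$. Use zero laws for the groups before $k$ and $\phi_i$ for group $k$. For each $j>k$, use the linear law
$$
\frac d{dt}\Bigl(\frac d{dt}+\Lambda_j\Bigr)^{j-1}y_{[j]}=0,\qquad\Lambda_j\ge1.
$$
Rescaling time shows that this law moves $y_{[j]}$ by at most a constant times $|\eta_j(0)|/\Lambda_j$. The compact set $\Xi_j(N,0)$ depends only on earlier laws. We can therefore choose the $\Lambda_j$ successively so that
$$
|r_>(t)-r_>(0)|\le2^{-i-2},\qquad t\ge0,
$$
for every reference generated from $x_0\in N$. Let $\kappa$ be the resulting feedback. By (6), it is a feedback on $Z_{k-1}$ with $k$th block $\phi_i$.

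These references satisfy $|r|\le M_i(x_0)$. Since $N\subset S_i$, their lifts exist on $[0,\Theta_i(x_0)]$. Uniqueness and Kamke's theorem make the solution continuous in $(x_0,t)$. Hence the states reached for $x_0\in N$ and $0\le t\le\Theta_i(x_0)$ form a compact set $\Pi$.

Obtain $\beta_i$ from $\kappa$ by replacing $\kappa_>$ with $\psi\beta_>+(1-\psi)\kappa_>$. Here $\psi$ is continuous with values in $[0,1]$, equals one where $\Theta_i\le\delta/2$, and vanishes where $\Theta_i\ge\delta$. Equation (4) still gives $\dot\Theta_i\le-1$ and $\dot V_i\le0$ off $Z_k$.

A solution from $N$ follows $\kappa$ until $\Theta_i\le\delta$, at which time it lies in $\Pi$. Its speed within distance one of $\Pi$ is bounded independently of $\delta$. For small $\delta$, it therefore reaches $Z_k$ within a further time $\delta$, while $y_>$ moves by at most $2^{-i-2}$. Up to arrival,
$$
|y(t)|\le M_{i+1}(x(t))\le M_i(x_0),\qquad \Theta_{i+1}(x(t))\le\Theta_i(x_0)-t.
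$$
Lemma 4 gives $x(t)\in S_{i+1}$. After arrival the solution stays in $Z_k\subset S_{i+1}$ and follows $\beta$, so it reaches $Z$. This proves the claim. By Lemma 3(c), $\beta_i=\kappa_*$ near $Z$.

*Step 2: nested invariant sets.* Choose a compact neighborhood $N_0\subset S_0$ of $\mathcal A$. Given $N_i$, take $\beta_i$ from Step 1, and let $\Omega_i\subset S_{i+1}$ be the set of states reached from $N_i$ under $\beta_i$. It contains $N_i$ and is forward invariant under $\beta_i$.

The set $\Omega_i$ is compact. All solutions from $N_i$ are complete, so by Kamke's theorem they form a compact set for locally uniform convergence. Each converges to $\mathcal A$ and hence lies in $\operatorname{int}N_i$ at some time $t\ge1$. By compactness, there is $t_*$ such that each returns to $N_i$ during $[1,t_*]$. Every state in $\Omega_i$ is therefore reached within time $t_*$, which proves compactness.

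Choose a compact neighborhood $N_{i+1}\subset S_{i+1}$ of $\Omega_i$. Include in it every $x\in S_{i+1}$ with $|x|\le i$ whose distance from $Z_{k-1}\setminus S_{i+1}$ is at least $2^{-i}$. Then $\Omega_i\subset\operatorname{int}\Omega_{i+1}$, and these sets exhaust $Z_{k-1}$.

*Step 3: joining the gains.* Choose continuous functions $\psi_i$ with values in $[0,1]$, equal to one near $\Omega_i$ and supported in $\operatorname{int}\Omega_{i+1}$. Define
$$
\hat\beta\triangleq\begin{cases}\beta_0&\text{on }\Omega_0,\\ \psi_i\beta_i+(1-\psi_i)\beta_{i+1}&\text{on }\Omega_{i+1}\setminus\Omega_i.\end{cases}
$$
This map equals $\beta_i$ near $\partial\Omega_i$. It is therefore continuous, and every $\Omega_i$ is forward invariant under it. It also equals $\kappa_*$ near $Z$ and $\beta$ on $Z_k$.

Every solution is thus bounded and complete. The least $i$ with $x(t)\in\Omega_i$ is nonincreasing in $t$, so it is eventually constant. From then on, $u_{[k]}$ is a convex combination of $\phi_j$ and $\phi_{j+1}$ for a fixed $j$. By (4) and Lemma 3(b), $\dot\Theta_j\le-1$ off $Z_k$. The solution reaches $Z_k$, remains there, and then reaches $Z$ under $\beta$. This completes the induction. ∎

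### C. Stability and smoothing

Let $\beta$ be the feedback on $Z_0=\mathbb R^n$ from Proposition 1. Every solution converges to $\mathcal A$.

To prove stability, fix a neighborhood $U$ of $\mathcal A$. Choose a smaller neighborhood $U'$ such that the zero dynamics from $U'\cap Z$ stay in $U$. Shrink it so that $\beta=\kappa_*$ on $U'$ and each group's function $\Theta_0$ is below $1/K$ there. Solutions from $\mathcal A$ remain in $\mathcal A$. By Kamke's theorem, solutions starting sufficiently near $\mathcal A$ stay in $U'$ during $[0,1]$. By (4), they reach $Z_1,Z_2,\dots,Z_K$ successively by the times $1/K,2/K,\dots,1$, and then remain in $U$.

Thus $\mathcal A$ is GAS under $\beta$. Let $W$ be a smooth converse Lyapunov function, scaled so that $\beta=\kappa_*$ on $\{W\le3\}$.

For $\delta>0$, take the smooth laws $\tilde\phi_k$ from Lemma 3(d). By (7), the map $\alpha-\operatorname{col}_kL_k\xi_k$ vanishes on $Z$. Choose a smooth $\psi:\mathbb R^n\to[0,1]$ that equals one near $Z$ and is supported where this map has norm below $\delta$. Set
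$$
\tilde\kappa\triangleq\operatorname{col}_k\tilde\phi_k(\xi_k)+\psi\,\bigl(\alpha-\operatorname{col}_kL_k\xi_k\bigr).
$$
This feedback is smooth, equals $\alpha$ near $Z$, and satisfies $|\tilde\kappa-\kappa_*|\le(K+1)\delta$. By (7),
$$
\tilde\kappa_{[k]}=\tilde\phi_k(\xi_k)\quad\text{on }Z_{k-1}. \tag{10}
$$
For small $\delta$, we have $DW(f+G\tilde\kappa)<0$ on $\{1\le W\le3\}$. The same inequality holds on $Z\setminus\mathcal A$, where $\tilde\kappa=\beta=0$.

The open set
$$
U_0\triangleq\{W<3\}\cup\{DW(f+G\tilde\kappa)<0\}
$$
therefore contains the closed set $Z\cup\{W\le2\}$. Each $p\notin U_0$ has a neighborhood, disjoint from this closed set, on which the constant input $\beta(p)$ makes $\dot W$ negative. Combine these constants with $\tilde\kappa$ on $U_0$ by a subordinate locally finite smooth partition of unity. Since $\dot W$ is affine in the input, the resulting smooth feedback $\hat\alpha$ satisfies
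$$
\hat\alpha=\tilde\kappa\ \text{ near }Z\cup\{W\le2\},\qquad DW(f+G\hat\alpha)<0\ \text{ on }\{W\ge1\}.
$$
Every trajectory enters the compact forward invariant set $\mathcal N\triangleq\{W\le1\}$.

Consider an orbit that lies in $\mathcal N$ for all $t\in\mathbb R$. If it lies in $Z_{k-1}$, then (4) and (10) show that $\xi_k$ is a bounded solution on $\mathbb R$ of the GAS system (5) with law $\tilde\phi_k$. Since attraction is uniform on compact sets, $\xi_k=0$. By induction the orbit lies in $Z$, and uniform attraction for the zero dynamics places it in $\mathcal A$.

Let $\varphi_t$ be the closed-loop flow. The nested compact sets $\varphi_t(\mathcal N)$ intersect in a union of such orbits. Hence $\mathcal A$ attracts its neighborhood $\mathcal N$ uniformly. Together with forward invariance of $\mathcal A$ and continuous dependence on finite intervals, this gives Lyapunov stability. Thus $\mathcal A$ is GAS under $\hat\alpha$, which proves Theorem 1. Corollary 1 follows from Section II-C. ∎

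## VI. Consequences and Examples

### A. Verifying short-time lifting

Consider the normal form
$$
\dot z=q(z,\xi),\qquad y_i^{(d_i)}=u_i,\quad 1\le i\le m, \tag{11}
$$
where $q$ is smooth and $\xi$ collects the derivatives of each $y_i$ of orders below $d_i$. Assumption 1 holds, and the zero dynamics are $\dot z=q(z,0)$.

**Corollary 2.** *Suppose the origin of $\dot z=q(z,0)$ is GAS. Then (11) is globally asymptotically stabilizable by smooth static feedback in each of the following cases.*

*(a) System (11) is forward complete for smooth inputs.*

*(b) There are a splitting $z=(z_1,z_2)$, $q=(q_1,q_2)$ and continuous functions $g_1,g_2$ such that*
$$
z_1^\top q_1(z,\xi)\le g_1(z_1,y),\qquad z_2^\top q_2(z,\xi)\le g_2(z_1,\xi)(1+|z_2|^2).
$$

*Proof.* A reference determines smooth signals $\xi$ and $u$ independently of $z$. In case (a), it therefore lifts. In case (b), if $|z_1(0)|\le R$ and $|y|\le R$, then $|z_1|\le R+1$ for a time depending only on $R$. Gronwall's inequality prevents escape of $z_2$ during that time. Theorem 1 applies in both cases. ∎

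By the Brunovský form, (a) covers every forward complete cascade $\dot z=q(z,\xi)$, $\dot\xi=A\xi+Bu$ with $(A,B)$ controllable and $\dot z=q(z,0)$ GAS. Case (b), with no $z_2$ and $q=q(z,y)$, is the class in [4].

For an example without a vector relative degree, use the skew coupling of [1, Sec. VII-B] with different internal dynamics:
$$
\dot p=u_1,\quad \dot w=z+u_1Jz,\quad \dot z=u_2,\quad \dot\zeta=-\zeta+\zeta^2\sin(p+z_1).
$$
Here $w,z,u_2\in\mathbb R^2$, $J\ne0$ is skew-symmetric, and the output is $(p,w)$. The matrix $I+\dot pJ$ is always invertible, so Assumption 1 holds. The bounds $|z|\le|\dot w|$ and $|\dot\zeta|\le|\zeta|+\zeta^2$ give Assumption 2. The zero dynamics are $\dot\zeta=-\zeta$, so Theorem 1 applies. The state bound of [1] fails, because the constant output $(\pi/2,0)$ causes escape from $\zeta(0)>1$.

### B. Why homogeneous assignments do not suffice

With $\xi=(y,\dot y)$, consider
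$$
\ddot y=u,\qquad \dot z=z\bigl[-1+\dot y^2+2\tanh(e^{z^2}|\xi|^2)\bigr]. \tag{12}
$$
The zero dynamics are $\dot z=-z$, and the state bound holds with $N=1$. Corollary 1 gives a smooth global stabilizer.

**Proposition 2.** *For (12), every Hurwitz assignment gives an unbounded trajectory from $(y,\dot y,z)=(1,0,3)$. No locally Lipschitz feedback of $\xi$ alone makes the origin GAS.*

*Proof.* Take $\xi(0)=(1,0)$. Since $2\tanh1>3/2$, as long as $e^{z^2}|\xi|^2\ge1$ we have
$$
z(t)^2\ge z(0)^2\exp\Bigl(t+2\int_0^t\dot y^2\Bigr). \tag{13}
$$
If the right side exceeds $-\log|\xi(t)|^2$ for all $t$, then (13) persists and $z$ is unbounded.

A locally Lipschitz stabilizing feedback of $\xi$ gives $|\xi(t)|\ge e^{-ct}$ for some $c>0$. Taking $z(0)^2>2c$ proves the second assertion.

For $u=-k_1y-k_2\dot y$ with $k_1,k_2>0$, let $-\mu$ be the largest real part of the characteristic roots. Then
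$$
y\le(1+\mu t)e^{-\mu t},\qquad \dot y^2\le k_1,\qquad y^2+\dot y^2/k_1\ge\tfrac12e^{-2\mu t}.
$$
The first bound follows from the explicit solution, and the second from the decrease of $k_1y^2+\dot y^2$. For real roots, the third follows from $y\ge e^{-\mu t}$. For complex roots, it follows from $\mu^2\le k_1$ and
$$
e^{-2\mu t}=y^2+(2\mu y\dot y+\dot y^2)/k_1.
$$

Let $t_1$ be the first time at which $y=1/2$. Then $\mu t_1\le2$, $1/k_1\le4t_1^2$, and $\int_0^{t_1}\dot y^2\ge1/(4t_1)$. For $t\le t_1$, we have $-\log|\xi|^2\le\log4<9$. For $t\ge t_1$,
$$
-\log|\xi|^2\le\log\bigl(2(1+4t^2)\bigr)+\frac{4t}{t_1}\le1+2t+\frac{4t}{t_1}<9e^{t+1/(2t_1)}.
$$
Thus (13) persists for $z(0)=3$. ∎

Homogeneous assignments therefore fail even semiglobally, and every smooth static stabilizer of (12) must use the internal state.

### C. Why equicontinuous references do not suffice

Assumption 2 concerns all bounded references. It cannot be replaced by a uniform lifting time for each bounded equicontinuous family. Consider
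$$
\dot y=u,\qquad \dot z=-z+z^2(y^2-u). \tag{14}
$$
Assumption 1 holds, and the zero dynamics are $\dot z=-z$. For a reference $r$, put $e\triangleq r-r(0)$. Its lift is
$$
z=\frac{\zeta}{1+e\zeta},\qquad \dot\zeta=-\zeta+(r^2-e)\zeta^2,\qquad\zeta(0)=z(0).
$$
Bounded initial states and bounded references with any common modulus of continuity therefore lift for a common positive time.

On the invariant half-plane $z>0$, however, $p\triangleq y-1/z$ satisfies $\dot p=p+y^2-y$. If $p>1$, then $y>1$ and $\dot p>0$. No input steers such a state toward the origin, so (14) is not globally stabilizable.

Assumption 2 is nevertheless not necessary for an individual plant. For $\dot y=u$, $\dot z=-z+z^2(u+y)$, a rapid bounded increase of $y$ causes arbitrarily fast escape, yet $u=-y$ stabilizes globally.

## VII. Conclusion

Under the stated global inversion conditions, a minimum-phase plant is globally stabilizable by smooth static feedback unless bounded references can cause arbitrarily fast escape from bounded initial states. In particular, the finite-horizon state bound and stable zero dynamics together replace detectability. The nominal feedback can be retained near the zero-output manifold, although it may have to be changed elsewhere. When all compatible references lift, the same output laws give exact tracking after a prescribed time by continuous memoryless feedback.

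## Appendix: Construction of the Matrices in (8)

First take $m_k=1$ and index matrices by $0\le i,j\le k-1$. For constants $a,b\ge1$, put
$$
\sigma_0(\lambda)\triangleq a(2-1/\lambda),\qquad \sigma_\nu(\lambda)\triangleq b^{\nu^2}\lambda^{2\nu-1}\quad(\nu\ge1),
$$
$$
\bar P_{ij}\triangleq(-1)^{i+j}\sigma_{i+j},\qquad \bar Y_j\triangleq(-1)^{k+j}\sigma_{k+j}.
$$
Let $\Delta\triangleq\operatorname{diag}_i((-\lambda^2)^i)$ and $e\triangleq C_0^\top$. Define constant matrices by
$$
(\Gamma_0)_{ij}\triangleq b^{(i+j)^2},\quad (\Gamma_1)_{ij}\triangleq b^{(i+j+1)^2},\quad (\Gamma_2)_{ij}\triangleq(2i+2j-1)b^{(i+j)^2},
$$
except that $(\Gamma_2)_{00}\triangleq a$. Comparison of entries gives
$$
\begin{aligned}
\bar P&=\lambda^{-1}\Delta\Gamma_0\Delta+(\sigma_0-\lambda^{-1})ee^\top,\\
\lambda\bar P'&=\lambda^{-1}\Delta\Gamma_2\Delta,\\
A_0\bar P+B_0\bar Y&=-\lambda\Delta\Gamma_1\Delta.
\end{aligned} \tag{15}
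$$

Scale $\Gamma_0$, $\Gamma_1$, and the submatrix $i,j\ge1$ of $\Gamma_2$ to have unit diagonal. Their off-diagonal entries are then $O(b^{-(i-j)^2})$, so all three are positive definite for large $b$. Fix such a $b$. By the Schur complement criterion, $\Gamma_2>0$ for large $a$.

Since $\Delta e=e$ and $0\le\sigma_0-\lambda^{-1}\le2a$ for $\lambda\ge1$,
$$
\lambda^{-1}\Delta\Gamma_0\Delta\le\bar P\le\Delta(\Gamma_0+2a\,ee^\top)\Delta.
$$
The lower bound and (15) give the first condition in (8). The upper bound and (15) give the third. The second follows from $\sigma_0\le2a$. For general $m_k$, take Kronecker products with $I_{m_k}$.

To impose the initial gain $L$, choose $P_L>0$ with $\operatorname{He}((A_0+B_0L)P_L)<0$, scaled so that $P_L\le\bar P(1)$. Let $\chi$ be smooth and nondecreasing, zero near $1$, and one on $[2,\infty)$. Set
$$
(P,Y)\triangleq(1-\chi)(P_L,LP_L)+\chi(\bar P,\bar Y).
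$$
Then $P>0$ and
$$
P'=\chi'(\bar P-P_L)+\chi\bar P'\ge0.
$$
Also $\operatorname{He}(A_0P+B_0Y)<0$ by convexity. Compactness of $[1,2]$ gives (8) after enlarging $c$. ∎

## References

[1] Z. Liu, "Global output lifting and surjectivity in invertible nonlinear MIMO systems," arXiv:2610.00160, 2026.

[2] H. J. Sussmann, "Limitations on the stabilizability of globally-minimum-phase systems," *IEEE Trans. Autom. Control*, vol. 35, pp. 117–119, 1990.

[3] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, pp. 424–440, 1991.

[4] C. I. Byrnes and A. Isidori, "Asymptotic stabilization of minimum phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 36, pp. 1122–1137, 1991.

[5] R. Sepulchre, M. Janković, and P. V. Kokotović, *Constructive Nonlinear Control*. Springer, 1997.

[6] D. Liberzon, "Output-input stability implies feedback stabilization," *Syst. Control Lett.*, vol. 53, pp. 237–248, 2004.

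[7] D. Liberzon, A. S. Morse, and E. D. Sontag, "Output-input stability and minimum-phase nonlinear systems," *IEEE Trans. Autom. Control*, vol. 47, pp. 422–436, 2002.

[8] C. Prieur, "Uniting local and global controllers with robustness to vanishing noise," *Math. Control Signals Syst.*, vol. 14, pp. 143–172, 2001.

[9] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Math. USSR Sb.*, vol. 37, pp. 535–557, 1980.

[10] A. Polyakov, D. Efimov, and W. Perruquetti, "Finite-time and fixed-time stabilization: Implicit Lyapunov function approach," *Automatica*, vol. 51, pp. 332–340, 2015.

[11] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Syst. Control Lett.*, vol. 53, pp. 107–116, 2004.

[12] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, pp. 1163–1173, 1983.

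[13] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.

[14] J. Kurzweil, "On the inversion of Ljapunov's second theorem on stability of motion," *Amer. Math. Soc. Transl. Ser. 2*, vol. 24, pp. 19–77, 1963.

[15] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, vol. 5, pp. 313–367, 2000.
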